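\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}

\title{Sufficient Statistics and Projection Theorems\\ Characterize the R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an $\alpha$-exponential family with $k$ parameters, minimum R\'enyi divergence estimation obeys a projection theorem and has a $k$-dimensional sufficient statistic, in the generalized sense of Gayen and Kumar. We prove a converse in which both the divergence and the model are unknown. Consider a continuously differentiable divergence that satisfies the data processing inequality, and models with bounded likelihood ratios on a non-atomic sample space. If the divergence has a $k$-dimensional sufficient statistic, or a projection theorem, on a single $k$-parameter model, then it is a constant multiple of one R\'enyi divergence, and the model is the corresponding $\alpha$-exponential family. Neither additivity nor an integral form is assumed. We also prove a Darmois--Koopman--Pitman theorem for all these divergences at once: an analytic model has an $r$-dimensional sufficient statistic for one of them if and only if it lies in an exponential or power-law family with $r$ parameters. Finally, we determine the smooth $f$-divergences that have a finite-dimensional sufficient statistic on at least one model.
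\end{abstract}

\noindent\textbf{Keywords:} Darmois--Koopman--Pitman theorem, data processing inequality, power-law family, projection theorem, R\'enyi divergence, sufficient statistics.

\section{Introduction}
\label{sec:intro}

In minimum divergence estimation, one represents the data by a probability measure $P$ and fits a model $\Pi=\{P_\theta:\theta\in\Theta\}$ by maximizing the generalized likelihood $\theta\mapsto -D(P,P_\theta)$. The Kullback--Leibler divergence $I$ leads to maximum likelihood, and other divergences are chosen for their robustness \cite{Beran,Lindsay,BHHJ,JHHB}. Gayen and Kumar \cite{GK17} call a statistic $T$ sufficient for such a method if
\begin{equation}
\label{eq:suff}
-D(P,P_\theta)=g(\theta,T(P))+h(P)\quad\text{for all $P$ and $\theta$},
\end{equation}
for some functions $g$ and $h$. They considered four divergences, each with an associated $k$-parameter model, and found in each case a sufficient statistic with $k$ components. It is the statistic that appears in the projection theorem of the divergence. In this paper we ask which other pairs of a divergence and a model allow such a reduction of the data. We answer the question for differentiable divergences that obey the data processing inequality.

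Let $\mu$ be a non-atomic probability measure on a standard Borel space $\X$. Let $\PP$ be the set of probability measures $P$ whose $\mu$-density $p$ has a bounded logarithm, with the metric $\|\log p-\log p'\|_\infty$. As in minimum Hellinger distance estimation \cite{Beran}, the data enter through a density estimate, which may be any member of $\PP$.

\begin{definition}
A \emph{$k$-parameter model}, $k\ge1$, is a family $\Pi=\{P_\theta:\theta\in\Theta\}$ of distinct members of $\PP$, where $\Theta\subset\R^k$ is non-empty, open and connected, and $\theta\mapsto\log p_\theta$ is continuous in the uniform norm. It is \emph{analytic} if $\theta\mapsto p_\theta(x)$ is real analytic for each $x$. An \emph{$r$-dimensional sufficient statistic} for $D$ on $\Pi$ is a continuous map $T:\PP\to\R^r$ satisfying (\ref{eq:suff}). We say that $D$ has a \emph{projection theorem} on $\Pi$ if, whenever $P\in\PP$ and $\theta\mapsto D(P,P_\theta)$ has a local minimum at $\xi$,
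\begin{equation}
\label{eq:pyth}
D(P,P_\theta)=D(P,P_\xi)+D(P_\xi,P_\theta)\quad\text{for all }\theta\in\Theta.
\end{equation}
\end{definition}

Our divergences are defined on all pairs $(P,Q)$ of equivalent probability measures on standard Borel spaces for which $\ell:=\log(dP/dQ)$ is bounded. They are finite and non-negative, and they vanish exactly when $P=Q$.

\begin{definition}
A divergence $D$ is \emph{regular} if it has the following properties.
\begin{enumerate}
\item[(A1)] \emph{Data processing.} $D(PK,QK)\le D(P,Q)$ for every Markov kernel $K$.
\item[(A2)] \emph{Continuity.} $D(P_n,Q_n)\to D(P,Q)$ whenever the log-likelihood ratios $\ell_n$ are uniformly bounded and the law of $\ell_n$ under $Q_n$ converges weakly to the law of $\ell$ under $Q$.
\item[(A3)] \emph{Differentiability.} For $P\ne Q$ there is a continuous function $\varphi:\R\to\R$, the \emph{gradient} of $D$ at $(P,Q)$, such that $\E_P[\varphi(\ell)]=0$ and
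\begin{equation*}
D((1+v)P,Q)=D(P,Q)+\E_P[\varphi(\ell)v]+o(\|v\|_\infty)
\end{equation*}
for bounded $v$ with $\E_P[v]=0$. For fixed $P$, the random variable $\varphi(\ell)$ is continuous in probability as a function of $Q$, with respect to uniform convergence of log-densities.
\end{enumerate}
\end{definition}

Every $f$-divergence $\E_Q[f(e^\ell)]$ with $f$ strictly convex and $C^1$, $f(1)=0$, is regular. Its gradient is $f'(e^t)$ minus a constant. Strictly increasing $C^1$ functions of finitely many such divergences, vanishing at the origin, are regular too. In particular, for every real $\alpha$, so is the normalized R\'enyi divergence
\begin{equation}
\label{eq:renyi}
R_\alpha(P,Q):=\frac{1}{\alpha(\alpha-1)}\log\E_Q\big[e^{\alpha\ell}\big],\qquad R_1(P,Q):=I(P,Q),\qquad R_0(P,Q):=I(Q,P).
\end{equation}
For $\alpha>0$, $\alpha R_\alpha$ is the divergence $D_\alpha$ of \cite{Renyi,GK17}. The models associated with $R_\alpha$ are the following.

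\begin{definition}
\label{def:family}
A model is \emph{$\alpha$-exponential of order $r$} if there are $Q\in\PP$, a bounded $f:\X\to\R^r$, and maps $\omega:\Theta\to\R^r$ and $Z:\Theta\to(0,\infty)$ such that
\begin{equation*}
p_\theta=Z(\theta)^{-1}\big[q^{1-\alpha}+(1-\alpha)\omega(\theta)^Tf\big]^{\frac1{1-\alpha}}\quad(\alpha\ne1),\qquad
p_\theta=Z(\theta)^{-1}q\,e^{\omega(\theta)^Tf}\quad(\alpha=1).
\end{equation*}
\end{definition}

The projection theorem on these families is classical for $\alpha=1$ \cite{CS}. For other positive $\alpha$ it is due to Kumar and Sason \cite{KSason}, following van Erven and Harremo\"es \cite{vEH}; see \cite{KSund} for its counterpart for the relative $\alpha$-entropy. The sufficient statistic was found in \cite[Th.~2]{GK17}.

Earlier converses are of two kinds. Those of the first kind fix the likelihood and determine the model. They include the theorem of Darmois, Koopman and Pitman \cite{Darmois,Koopman,Pitman}, its version for continuous statistics \cite{BNP}, and its analogues, due to Gayen and Kumar \cite{GK23}, for the likelihoods of Basu et al.\ \cite{BHHJ} and Jones et al.\ \cite{JHHB}.

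Those of the second kind determine the divergence from a property imposed on all distributions. Csisz\'ar \cite{Csiszar} imposes axioms on the projections onto all linear families. Amari \cite{Amari} and Jiao et al.\ \cite{Jiao} single out $I$ among Bregman divergences; see also \cite{Bec} for a recent result on $f$-divergences. Wong \cite{Wong} shows that dually projectively flat geometries of non-zero constant curvature come locally from logarithmic divergences. Mu, Pomatto, Strack and Tamuz \cite{MPST} prove that a divergence which satisfies data processing and is additive on all products is a mixture of R\'enyi divergences.

Here neither the divergence nor the model is given, and the hypothesis concerns one model only, which may be an arbitrarily short curve. We prove the following.
\begin{itemize}
\item[(a)] An analytic model has an $r$-dimensional sufficient statistic for some regular divergence if and only if it is $\alpha$-exponential of order $r$ for some real $\alpha$ (Theorem \ref{thm:DKP}). Thus no regular divergence reduces the data further than the best R\'enyi divergence.
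\item[(b)] A smooth $f$-divergence has a finite-dimensional sufficient statistic on some model if and only if $f(u)$ is a finite combination of functions $u^\alpha(\log u)^j$ (Corollary \ref{cor:f}).
\item[(c)] For a regular divergence and a $k$-parameter model, having a $k$-dimensional sufficient statistic is equivalent to having a projection theorem. Both hold if and only if $D=cR_\alpha$ and the model is $\alpha$-exponential of order $k$ (Theorem \ref{thm:main}). This is the main result. It determines the values of the divergence, not merely the divergence up to a monotone function.
\end{itemize}

Section \ref{sec:gradient} proves (a) and (b), and Section \ref{sec:projection} proves (c). Section \ref{sec:summary} is a summary. Two auxiliary lemmas are proved in the appendices. From topology we use the Borsuk--Ulam theorem (a continuous map from a sphere about the origin of $\R^{r+1}$ to $\R^r$ identifies two antipodal points) and invariance of domain (a continuous injection from a non-empty open subset of $\R^k$ to $\R^m$, $m\le k$, is open, and $m=k$). Our use of the first follows its use for nonlinear widths in \cite{DHM}.

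\section{Sufficient Statistics and the Gradient of a Divergence}
\label{sec:gradient}

Throughout, $D$ is regular and $\Pi$ is a $k$-parameter model. No regularity in $x$ is assumed, so by the isomorphism theorem for measure spaces we may take $\X=[0,1]$ with Lebesgue measure.

The conditional law given $\ell$ is the same under $P$ and $Q$. Applying (A1) in both directions, we see that $D(P,Q)$ depends only on the law of $\ell$ under $Q$. Taking $v$ to be a function of $\ell$ in (A3), we see that this law also determines the gradient on its support.

Given a base point $\eta\in\Theta$, write $\E_\eta$ for expectation under $P_\eta$, and put
\begin{equation*}
a_\theta:=\log\frac{p_\theta}{p_\eta},\qquad \hat a_\theta:=a_\theta-\E_\eta[a_\theta],\qquad M_\theta(\lambda):=\E_\eta\big[e^{-\lambda a_\theta}\big].
\end{equation*}
For complex $\lambda$ with $M_\theta(\lambda)\neq0$, let
\begin{equation}
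\label{eq:n}
\psi_\lambda(t):=\frac{e^{\lambda t}-1}{\lambda},\qquad n_\lambda(\theta):=\frac1\lambda\Big(\frac{e^{-\lambda a_\theta}}{M_\theta(\lambda)}-1\Big).
\end{equation}
These are holomorphic in $\lambda$, with $\psi_0(t)=t$ and $n_0(\theta)=-\hat a_\theta$. Each $n_\lambda(\theta)$ is a function on $\X$ with $P_\eta$-mean zero. The letters $\alpha$ and $\lambda$ will always be related by $\lambda=\alpha-1$.

For real $\alpha\ne1$, Definition \ref{def:family} implies that the functions $e^{-\lambda a_\theta}$ span at most $r+1$ dimensions. Their span contains the constants, so the $n_\lambda(\theta)$ then span at most $r$ dimensions. Conversely, solving (\ref{eq:n}) for $p_\theta$ returns the form in Definition \ref{def:family} with $Q=P_\eta$. The case $\alpha=1$ is immediate. Hence, for any base point and any real $\alpha$,
\begin{equation}
\label{eq:criterion}
\Pi\text{ is $\alpha$-exponential of order $r$}\iff \dim\operatorname{span}\{n_\lambda(\theta):\theta\in\Theta\}\le r.
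\end{equation}

We first recall why R\'enyi divergences have sufficient statistics \cite{GK17}. Let $P\in\PP$ and $\ell=\log(p/p_\eta)$. From $\int p^\alpha p_\theta^{1-\alpha}d\mu=M_\theta(\lambda)\,\E_\eta[e^{\alpha\ell}(1+\lambda n_\lambda(\theta))]$ we get
\begin{equation}
\label{eq:threepoint}
R_\alpha(P,P_\theta)=R_\alpha(P,P_\eta)+R_\alpha(P_\eta,P_\theta)+\frac{\log\big(1+\alpha\lambda\, S_P(n_\lambda(\theta))\big)}{\alpha\lambda},
\end{equation}
where $S_P$ is the linear functional $S_P(f):=\E_\eta[\psi_\alpha(\ell)f]/\E_\eta[e^{\alpha\ell}]$. When $\alpha\lambda=0$, the identity holds by continuity, with last term $S_P(n_\lambda(\theta))$. If $f_1,\dots,f_r$ span the functions $n_\lambda(\theta)$, then $(S_P(f_1),\dots,S_P(f_r))$ is an $r$-dimensional sufficient statistic for $R_\alpha$.

For the converse we adjoin an ancillary coordinate $y\in[0,1]$, which has the uniform law $U$ under every member of the model. Let $\PP_2$ be the set of densities $p(x,y)$ on $[0,1]^2$ whose logarithm is bounded, Borel in $x$ and continuous in $y$, with the uniform metric on logarithms. For $P\in\PP_2$, let $P^{[n]}\in\PP$ have density proportional to $p(x,\{nx\})$, where $\{\cdot\}$ denotes the fractional part. The map $P\mapsto P^{[n]}$ is continuous, and $(P_\eta\otimes U)^{[n]}=P_\eta$. The next lemma says that rapidly oscillating data imitate the extra coordinate. Its proof is in Appendix \ref{app:osc}.

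\begin{lemma}
\label{lem:osc}
$D(P^{[n]},P_\theta)\to D(P,P_\theta\otimes U)$ as $n\to\infty$, uniformly on compact subsets of $\PP_2\times\Theta$.
\end{lemma}

A \emph{test function} is a non-constant continuous $w:[0,1]\to\R$ with $\int e^w\,dU=1$. Let $U_w$ have density $e^w$, let $J_w$ be the range of $w$, and let $\varphi_w$ be the gradient of $D$ at $(U_w,U)$. For fixed $\eta$ and $w$ we consider the data
\begin{equation*}
P^*:=P_\eta\otimes U_w .
\end{equation*}
The pair $(P^*,P_\theta\otimes U)$ has log-likelihood ratio $w(y)-a_\theta(x)$. Let $\varphi_{w,\theta}$ be the gradient at this pair, and set
\begin{equation}
\label{eq:G}
G_\theta(x,t):=\varphi_{w,\theta}(t-a_\theta(x)).
\end{equation}
Thus $G_\eta(x,t)=\varphi_w(t)$ for $t\in J_w$. Under $P^*$, we also write $G_\theta$ for the centred random variable $G_\theta(x,w(y))$.

We dispose of null sets as follows. Take a countable dense $\Theta_0\subset\Theta$, and let $\X_0$ be the set of $x$ for which $(\log p_\theta(x))_{\theta\in\Theta_0}$ lies in the support of its own law under $\mu$. Then $\mu(\X_0)=1$. By the continuity of $\theta\mapsto\log p_\theta$, a continuous function of $w(y),a_{\theta_1}(x),\dots,a_{\theta_m}(x)$ that vanishes almost everywhere vanishes for all $x\in\X_0$ and all $y$. We regard the $G_\theta$ as functions on $\X_0\times J_w$. Their pointwise linear relations are then the same as their almost sure ones.

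\begin{lemma}
\label{lem:rank}
If $D$ has an $r$-dimensional sufficient statistic on $\Pi$, then
\begin{equation}
\label{eq:rank}
\dim\operatorname{span}\{G_\theta-G_\eta:\theta\in\Theta\}\le r\quad\text{for every $\eta$ and every test function $w$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $v_j:=G_{\theta_j}-G_\eta$, $j=1,\dots,r+1$, are linearly independent. For small $\sigma\in\R^{r+1}$, let $P^*_\sigma:=(1+\sigma^Tv)P^*\in\PP_2$ and
\begin{equation*}
\Phi_j(\sigma):=D(P^*_\sigma,P_{\theta_j}\otimes U)-D(P^*_\sigma,P_\eta\otimes U).
\end{equation*}
By (A3), $\Phi(\sigma)-\Phi(-\sigma)=2\Gamma\sigma+o(|\sigma|)$, where $\Gamma=\E_{P^*}[vv^T]$ is non-singular. So for every sufficiently small $\delta>0$ we have $\Phi(\sigma)\ne\Phi(-\sigma)$ on the sphere $|\sigma|=\delta$.

By the Borsuk--Ulam theorem, for each $n$ there is $\sigma_n$ on this sphere such that $T$ takes the same value at $(P^*_{\sigma_n})^{[n]}$ and $(P^*_{-\sigma_n})^{[n]}$. By (\ref{eq:suff}), so does each function $P\mapsto D(P,P_{\theta_j})-D(P,P_\eta)$. If $\sigma$ is a limit point of $(\sigma_n)$, Lemma \ref{lem:osc} gives $\Phi(\sigma)=\Phi(-\sigma)$, a contradiction.
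\end{proof}

Under (\ref{eq:rank}), the space $\mathcal V:=\operatorname{span}\{G_\theta:\theta\in\Theta\}$ has dimension at most $r+1$. On such a space, convergence in probability is equivalent to uniform convergence. By (A3), $\theta\mapsto G_\theta$ is therefore continuous in the uniform norm.

An \emph{exponential polynomial of order at most $N$} is a solution of an equation $\sum_{j=0}^Nc_jg^{(j)}=0$ with constant coefficients, not all zero. It has the form $\sum_\lambda\pi_\lambda(t)e^{\lambda t}$ with polynomials $\pi_\lambda$. The $\lambda\in\mathbb C$ with $\pi_\lambda\ne0$ are its \emph{exponents}, and their multiplicities $1+\deg\pi_\lambda$ add up to at most $N$. This class is closed under locally uniform limits on an open interval: normalize the vectors $(c_j)$ and pass to the limit in the sense of distributions.

\begin{lemma}
\label{lem:exppoly}
Assume (\ref{eq:rank}). For every test function $w$, the gradient $\varphi_w$ is an exponential polynomial of order at most $(r+1)^2$ on $J_w$.
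\end{lemma}

\begin{proof}
Let $\delta>0$ be small. Choose $\theta_1\ne\eta$ with $|\theta_1-\eta|\le\delta$, such that $\|a_\theta\|_\infty\le\delta/2$ on the segment from $\eta$ to $\theta_1$. Since $P_{\theta_1}\ne P_\eta$, there are $x_1,x_2\in\X_0$ for which $b(\theta):=a_\theta(x_1)-a_\theta(x_2)$ satisfies $b(\theta_1)>0$. For $\beta\in[0,b(\theta_1)]\subset[0,\delta]$, let $\theta(\beta)$ be the first point of the segment at which $b=\beta$. It moves monotonically with $\beta$, so it is a Borel function of $\beta$. By (\ref{eq:G}),
\begin{equation*}
G_{\theta(\beta)}(x_1,t)=G_{\theta(\beta)}(x_2,t-\beta)\qquad\text{whenever } t,\,t-\beta\in J_w.
\end{equation*}
Each of the spaces $\{G(x_i,\cdot):G\in\mathcal V\}$, $i=1,2$, has dimension at most $r+1$. By Lemma \ref{lem:LC} in Appendix \ref{app:LC}, there is $\theta$ on the segment such that $G_\theta(x_1,\cdot)$ is an exponential polynomial of order at most $(r+1)^2$ on the part of $J_w$ at distance more than $\delta$ from its endpoints. As $\delta\to0$, these functions converge uniformly to $\varphi_w$.
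\end{proof}

The same conclusion holds for the neighbouring gradients. Let $B\subset\Theta$ be an open ball about $\eta$ on which $2\|a_\theta\|_\infty$ is less than the length of $J_w$. For $\theta\in B$, the support of the law of $w(y)-a_\theta(x)$ under $P_\theta\otimes U$ is an interval. The quantile function of this law is thus a test function, and Lemma \ref{lem:exppoly} applies to it. So we may take $\varphi_{w,\theta}(t)=\sum_\lambda\pi_{\theta,\lambda}(t)e^{\lambda t}$, and
\begin{equation}
\label{eq:expand}
G_\theta(x,t)=\sum_\lambda\pi_{\theta,\lambda}\big(t-a_\theta(x)\big)\,e^{-\lambda a_\theta(x)}\,e^{\lambda t},\qquad\theta\in B.
\end{equation}
The functions $t^je^{\lambda t}$ are linearly independent on $J_w$. Hence extracting the coefficient of $t^je^{\lambda t}$, which is a function of $x$, is a linear map on the finite-dimensional space $\operatorname{span}\{G_\theta:\theta\in B\}$. In particular, only finitely many $\lambda$ occur as $\theta$ ranges over $B$, and the coefficients are continuous in $\theta$.

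\begin{lemma}
\label{lem:model}
Assume (\ref{eq:rank}), and let $\lambda$ be an exponent of the derivative $\varphi_w'$. There is a neighbourhood $B'$ of $\eta$ with the following property. If $\lambda\ne0$, the functions $e^{-\lambda a_\theta}$, $\theta\in B'$, span at most $r+1$ dimensions over $\mathbb C$. If $\lambda=0$, the functions $\hat a_\theta$, $\theta\in B'$, span at most $r$ dimensions.
\end{lemma}

\begin{proof}
Let $\lambda\ne0$. The set $B':=\{\theta\in B:\pi_{\theta,\lambda}\ne0\}$ is open and contains $\eta$. Let $\mathcal V_j$ be the complex span of the $G_\theta$ with $\theta\in B'$ and $\deg\pi_{\theta,\lambda}\le j$. The coefficient of $t^je^{\lambda t}$ vanishes on $\mathcal V_{j-1}$. By (\ref{eq:expand}), it maps $G_\theta$ to a non-zero multiple of $e^{-\lambda a_\theta}$ when $\deg\pi_{\theta,\lambda}=j$. The functions $e^{-\lambda a_\theta}$ with $\deg\pi_{\theta,\lambda}=j$ therefore span at most $\dim\mathcal V_j-\dim\mathcal V_{j-1}$ dimensions. Summing over $j$ gives the claim.

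For $\lambda=0$, let $B':=\{\theta\in B:\deg\pi_{\theta,0}\ge1\}$, and define $\mathcal V_j$ in the same way. For $j\ge1$, use the linear map that records the coefficient of $t^j$ together with the $P_\eta$-centred coefficient of $t^{j-1}$. It vanishes on $\mathcal V_{j-1}$, and it maps $G_\theta$ to a non-zero multiple of $(1,-j\hat a_\theta)$ when $\deg\pi_{\theta,0}=j$. So the vectors $(1,\hat a_\theta)$, $\theta\in B'$, span at most $r+1$ dimensions. One of them is $(1,0)$, and the claim follows.
\end{proof}

These lemmas yield the first of our two theorems.

\begin{theorem}
\label{thm:DKP}
For an analytic model $\Pi$ and an integer $r\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] Some regular divergence has an $r$-dimensional sufficient statistic on $\Pi$.
\item[(b)] For some real $\alpha$, $R_\alpha$ has an $r$-dimensional sufficient statistic on $\Pi$.
\item[(c)] For some real $\alpha$, $\Pi$ is $\alpha$-exponential of order $r$.
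\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{eq:threepoint}), (c) implies (b), and (b) clearly implies (a). Suppose that (a) holds for $D$ and that (c) fails. Fix $\eta$.

\medskip\noindent\emph{The exponents stay away from the real axis.} The conclusions of Lemma \ref{lem:model} say that certain minors of the kernels $e^{-\lambda a_\theta(x)}$ and $a_\theta(x)-a_\theta(x_0)$ vanish, where $x_0\in\X_0$ is fixed. By analyticity they extend from $B'$ to $\Theta$. Since (c) fails, (\ref{eq:criterion}) shows that no $\varphi_w'$ has a real exponent. Moreover, every exponent of every $\varphi'_w$ is a zero of all the determinants
\begin{equation*}
\Delta(\lambda)=\det\big[e^{-\lambda a_{\theta_i}(x_j)}\big]_{i,j=1}^{r+2},\qquad\theta_i\in\Theta,\ x_j\in\X_0 .
\end{equation*}
As (c) fails for $\alpha=2$, one of these satisfies $\Delta(1)\ne0$. It is a finite combination of functions $e^{b\lambda}$ with $b$ real, so its zeros are isolated and lie in a vertical strip. Hence there is $b_0>0$ such that $|\operatorname{Im}\lambda|\ge b_0$ for every exponent $\lambda$ of every $\varphi_w'$.

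\medskip\noindent\emph{The gradients are non-decreasing.} Let $\tau$ exchange, by translation, two short disjoint intervals of equal length about points $y,y'\in(0,1)$. The kernel that applies $\tau$ with probability $s$ preserves $U$. By (A1) and (A3),
\begin{equation*}
\int\varphi_w(w)\,\big(e^{w\circ\tau}-e^w\big)\,dU\le0.
\end{equation*}
Shrinking the intervals gives $[\varphi_w(w(y))-\varphi_w(w(y'))][e^{w(y)}-e^{w(y')}]\ge0$. So $\varphi_w'\ge0$ on $J_w$.

\medskip\noindent\emph{The contradiction.} Let $L>(r+1)^2\pi/b_0$. The measures $U_w$ with $|w|\le L$, $w(0)=-L$ and $w(1)=L$ form a convex set. On it $D(\cdot,U)$ is positive, and its infimum is zero by (A2). So $D(\cdot,U)$ is not constant, and some such $w$ has $\varphi_w'\not\equiv0$ on $J_w=[-L,L]$.

List the exponents of $\varphi_w'$ with multiplicity as $\lambda_1,\dots,\lambda_m$, where $m\le(r+1)^2$, and put $h_j:=\pi/|\operatorname{Im}\lambda_j|$. The operator
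\begin{equation*}
g(t)\ \longmapsto\ g(t)+e^{-h_j\operatorname{Re}\lambda_j}\,g(t+h_j)
\end{equation*}
annihilates $e^{\lambda_jt}$, so it lowers the multiplicity of $\lambda_j$. The product of these $m$ operators therefore annihilates $\varphi_w'$. Its coefficients are positive, and $\sum_jh_j<L$. Since $\varphi_w'\ge0$ on $[-L,L]$, we get $\varphi_w'=0$ on $[-L,0]$, and hence everywhere. This contradicts the choice of $w$.
\end{proof}

\begin{corollary}
\label{cor:f}
Let $f$ be strictly convex and $C^1$ on $(0,\infty)$, with $f(1)=0$. The $f$-divergence has a finite-dimensional sufficient statistic on some model if and only if $f(u)$ is a finite linear combination of functions $u^\alpha(\log u)^j$, with $\alpha\in\mathbb C$ and integers $j\ge0$.
\end{corollary}

\begin{proof}
If such a statistic exists, Lemmas \ref{lem:rank} and \ref{lem:exppoly} show that $f'(e^t)$ is an exponential polynomial on every interval $[-L,L]$, and so on $\R$. Integration gives the stated form. Conversely, take a model whose densities are constant on a set $A$ and on its complement. For $f$ of the stated form, the divergence depends on $P$ only through finitely many integrals of functions $p^\alpha(\log p)^j$ over these two sets.
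\end{proof}

For example, the Jensen--Shannon divergence, the triangular discrimination, and the negative exponential disparity \cite{Lindsay} have no finite-dimensional sufficient statistic on any model. In each case $f'(e^t)$ fails to be an entire function of exponential type.

\section{Projection Theorems and Sufficient Statistics of Least Dimension}
\label{sec:projection}

A sufficient statistic $T$ is injective on $\Pi$, because $T(P_\xi)$ determines the unique minimizer $\xi$ of $\theta\mapsto D(P_\xi,P_\theta)$. Its dimension is therefore at least $k$. We now study the case of equality, which is the case met in \cite{GK17}. The model is no longer assumed to be analytic, or even differentiable. We start with a common consequence of sufficiency and of the projection theorem.

\begin{lemma}
\label{lem:H}
Suppose that $D$ has either a $k$-dimensional sufficient statistic or a projection theorem on $\Pi$. Then there are an open set $\mathcal O\subset\PP$ containing $\Pi$ and a continuous map $\xi:\mathcal O\to\Theta$ with the following properties: $\xi(P_\theta)=\theta$; (\ref{eq:pyth}) holds with $\xi=\xi(P)$ for every $P\in\mathcal O$; and the preimage under $\xi$ of a compact set is closed in $\PP$.
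\end{lemma}

\begin{proof}
In the first case, by invariance of domain, $\theta\mapsto T(P_\theta)$ is a homeomorphism onto the open set $T(\Pi)\subset\R^k$. Put $\mathcal O:=T^{-1}(T(\Pi))$, and define $\xi(P)$ by $T(P_{\xi(P)})=T(P)$. By (\ref{eq:suff}), $D(P,P_\theta)-D(P_{\xi(P)},P_\theta)$ does not depend on $\theta$, which is (\ref{eq:pyth}). The other properties follow from the continuity of $T$.

In the second case, let $\mathcal O$ be the set of $P$ for which a local minimizer exists. By (\ref{eq:pyth}) it is the unique global minimizer, and we call it $\xi(P)$. On the boundary of a small ball about $\xi(P)$, the divergence exceeds its value at the centre. By (A2) this persists for $P'$ near $P$, so $P'$ has a local minimizer in that ball. Thus $\mathcal O$ is open and $\xi$ is continuous. Finally, if $P_j\to P$ and $\xi(P_j)\to\xi_0\in\Theta$, then (\ref{eq:pyth}) passes to the limit. Hence $P\in\mathcal O$ and $\xi(P)=\xi_0$.
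\end{proof}

The next lemma derives a restricted form of additivity. The idea is that data processing makes $\eta$ a minimizer for the data $P_\eta\otimes U_w$, while the minimizer determines the whole likelihood function up to a constant.

\begin{lemma}
\label{lem:add}
Under the hypothesis of Lemma \ref{lem:H}, (\ref{eq:rank}) holds with $r=k$. Moreover, for all $\eta,\theta\in\Theta$ and every test function $w$,
\begin{equation}
\label{eq:add}
D(P_\eta\otimes U_w,\,P_\theta\otimes U)=D(P_\eta,P_\theta)+D(U_w,U).
\end{equation}
\end{lemma}

\begin{proof}
Let $C\subset\Theta$ be a closed ball about $\eta$, and let $\gamma:=\min_{\theta\in\partial C}D(P_\theta,P_\eta)>0$. Suppose that $\mathcal K\subset\PP_2$ is compact and connected, contains $P_\eta\otimes U$, and satisfies
\begin{equation}
\label{eq:gap}
D(P,P_\eta\otimes U)<D(P,P_\theta\otimes U)+\gamma\qquad\text{for all }P\in\mathcal K,\ \theta\in C.
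\end{equation}
We claim that, for large $n$, $P^{[n]}\in\xi^{-1}(C)$ for all $P\in\mathcal K$. By Lemma \ref{lem:osc} and compactness, for large $n$ we have $D(P^{[n]},P_\eta)<D(P^{[n]},P_\theta)+\gamma$ on $\mathcal K\times C$. By (\ref{eq:pyth}), this rules out $\xi(P^{[n]})\in\partial C$. So $\{P\in\mathcal K:P^{[n]}\in\xi^{-1}(C)\}$ is both open and closed in $\mathcal K$. It contains $P_\eta\otimes U$, and the claim follows.

Let $\mathcal K_0$ be the segment from $P_\eta\otimes U$ to $P^*=P_\eta\otimes U_w$. Its members have the form $P_\eta\otimes U'$, and (A1) gives
\begin{equation}
\label{eq:dpi}
D(P_\eta\otimes U',P_\theta\otimes U)\ge D(U',U)=D(P_\eta\otimes U',P_\eta\otimes U).
\end{equation}
So the claim applies to $\mathcal K_0$. Let $\xi_0\in C$ be a limit point of $\xi((P^*)^{[n]})$. Passing to the limit in (\ref{eq:pyth}),
\begin{equation*}
D(P^*,P_\theta\otimes U)=D(P^*,P_{\xi_0}\otimes U)+D(P_{\xi_0},P_\theta)\qquad\text{for all }\theta\in\Theta.
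\end{equation*}
Taking $\theta=\eta$ and using (\ref{eq:dpi}), we get $D(P_{\xi_0},P_\eta)\le0$. Thus $\xi_0=\eta$, and (\ref{eq:add}) follows.

For (\ref{eq:rank}), repeat the proof of Lemma \ref{lem:rank} with $r=k$. For small $\delta$, the set $\mathcal K_0\cup\{P^*_\sigma:|\sigma|\le\delta\}$ satisfies (\ref{eq:gap}), by continuity. So for large $n$ all the measures $(P^*_\sigma)^{[n]}$ used in that proof lie in $\mathcal O$. On $\mathcal O$ the map $\xi$ is continuous and, by (\ref{eq:pyth}), satisfies (\ref{eq:suff}). It can therefore take the place of $T$.
\end{proof}

One symmetric configuration has to be avoided in the choice of base point. Call $\eta$ \emph{balanced} if there is a set $A$ with $P_\eta(A)=1/2$ such that, for all $\theta$ near $\eta$, the ratio $p_\theta/p_\eta$ is almost everywhere constant on $A$ and on its complement. Unbalanced points exist. Indeed, suppose that $\eta$ is balanced and that $\theta\ne\eta$ is close to $\eta$. The likelihood ratios near $\theta$ generate the same two-set partition. But $P_\theta(A)\neq1/2$, since $P_\theta\ne P_\eta$, so $\theta$ is not balanced.

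We shall use the following Taylor expansion of (\ref{eq:n}) as $\theta\to\eta$:
\begin{equation}
\label{eq:taylor}
n_\lambda(\theta)=-\hat a_\theta+\frac\lambda2\big(\hat a_\theta^2-\E_\eta[\hat a_\theta^2]\big)+O\big(\|\hat a_\theta\|_\infty^3\big).
\end{equation}
It holds uniformly in $x$ and locally uniformly in $\lambda\in\mathbb C$, so it may be differentiated in $\lambda$.

\begin{lemma}
\label{lem:single}
Under the hypothesis of Lemma \ref{lem:H}, let $\eta$ be unbalanced and let $w$ be a test function. There are real numbers $c$ and $\lambda$ such that, with $H:=\int e^{\lambda w}dU_w$,
\begin{equation}
\label{eq:single}
\varphi_w'(t)=\frac{c\,e^{\lambda t}}{H}\quad\text{on }J_w,\qquad G_\theta-G_\eta=\frac{c\,e^{\lambda t}}{H}\,n_\lambda(\theta)\quad\text{for $\theta$ near $\eta$.}
\end{equation}
If $c\ne0$, then $n_\lambda$ maps a neighbourhood of $\eta$ homeomorphically onto a neighbourhood of $0$ in a $k$-dimensional space $\mathcal F$ of real functions, and some $f\in\mathcal F$ has $f^2$ non-constant.
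\end{lemma}

\begin{proof}
In (\ref{eq:add}), replace $U_w$ by $(1+sv)U_w$, where $v(y)$ is continuous with $U_w$-mean zero, and differentiate at $s=0$. We get $\E_{P^*}[(G_\theta-G_\eta)v]=0$ for all such $v$. As the $G_\theta$ are centred, this means that
\begin{equation}
\label{eq:conv}
A_\theta\varphi_{w,\theta}=\varphi_w\ \text{ on }J_w,\qquad\text{where}\quad (A_\theta g)(t):=\E_\eta[g(t-a_\theta)].
\end{equation}
Let $\Lambda$ consist of $0$ and the finitely many exponents in (\ref{eq:expand}). On exponential polynomials with exponents in $\Lambda$, the operator $A_\theta$ is triangular in the basis $t^je^{\lambda t}$, with diagonal entries $M_\theta(\lambda)$. These are non-zero for $\theta$ near $\eta$, so (\ref{eq:conv}) determines $\varphi_{w,\theta}$.

Write $\varphi_w'=\sum c_{\lambda,j}t^je^{\lambda t}$, so that $\varphi_w=c_*+\sum c_{\lambda,j}\partial_\lambda^j\psi_\lambda$ for a constant $c_*$. Since $A_\theta$ fixes constants and maps $(e^{\lambda t}/M_\theta(\lambda)-1)/\lambda$ to $\psi_\lambda$, we obtain
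\begin{equation*}
\varphi_{w,\theta}(t)=c_*+\sum_{\lambda,j}c_{\lambda,j}\,\partial_\lambda^j\Big[\frac{e^{\lambda t}/M_\theta(\lambda)-1}{\lambda}\Big].
\end{equation*}
Hence, for $\theta$ near $\eta$,
\begin{equation}
\label{eq:z}
z(\theta):=G_\theta-G_\eta=\sum_{\lambda,j}c_{\lambda,j}\,\partial_\lambda^j\big[e^{\lambda t}n_\lambda(\theta)\big].
\end{equation}
If $\varphi_w'\equiv0$, this is (\ref{eq:single}) with $c=0$.

Otherwise let $\lambda$ be an exponent of $\varphi_w'$, and let $m$ be the largest $j$ with $c_{\lambda,j}\ne0$. The coefficient of $t^me^{\lambda t}$ in (\ref{eq:z}) is $c_{\lambda,m}n_\lambda(\theta)$. If $m\ge1$, that of $t^{m-1}e^{\lambda t}$ is $mc_{\lambda,m}\partial_\lambda n_\lambda(\theta)+c_{\lambda,m-1}n_\lambda(\theta)$. So $n_\lambda(\theta)$, and also $\partial_\lambda n_\lambda(\theta)$ if $m\ge1$, is the image of $z(\theta)$ under a fixed linear map.

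For $\theta$ near $\eta$, $n_\lambda(\theta)$ determines $a_\theta$ up to an additive constant, and hence determines $\theta$. So $z$ is a continuous injection of a neighbourhood of $\eta$ into a real vector space whose dimension is at most $k$, by Lemma \ref{lem:add}. By invariance of domain, the dimension is $k$, and $z$ is a homeomorphism onto a neighbourhood of $0$. The linear map $z(\theta)\mapsto n_\lambda(\theta)$ is injective on this neighbourhood, so its range $\mathcal F$ has real dimension $k$.

For $f\in\mathcal F$ and small real $s$, define $\theta_s$ by $n_\lambda(\theta_s)=sf$. Then $z(\theta_s)$ is linear in $s$, and (\ref{eq:taylor}) gives
\begin{equation}
\label{eq:ray}
\hat a_{\theta_s}=-sf+O(s^2).
\end{equation}
In particular, $f$ is real with $P_\eta$-mean zero. Suppose that $f^2$ is constant for every $f\in\mathcal F$. By polarization, all products of two members of $\mathcal F$ are constant, so $\mathcal F$ is spanned by one function with values $\pm1$. Each value has $P_\eta$-probability $1/2$, and for $\theta$ near $\eta$ the function $a_\theta$ is constant on both level sets. Then $\eta$ is balanced, contrary to assumption.

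Fix $f\in\mathcal F$ with $f^2$ non-constant. By (\ref{eq:taylor}) and (\ref{eq:ray}), for any $\lambda'$,
\begin{align}
n_{\lambda'}(\theta_s)-n_\lambda(\theta_s)&=\tfrac12(\lambda'-\lambda)s^2\big(f^2-\E_\eta[f^2]\big)+O(s^3),\label{eq:second}\\
\partial_\lambda n_\lambda(\theta_s)&=\tfrac12s^2\big(f^2-\E_\eta[f^2]\big)+O(s^3).\nonumber
\end{align}
If $\lambda'\ne\lambda$ were a second exponent of $\varphi_w'$, the first left-hand side would be linear in $s$. If $m\ge1$, the second would be linear in $s$. Both are impossible. So $\varphi_w'$ has a single exponent, of multiplicity one. It is real, because the exponents of a real function occur in conjugate pairs. Now (\ref{eq:z}) reduces to (\ref{eq:single}).
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}
\label{thm:main}
For a regular divergence $D$ and a $k$-parameter model $\Pi$, the following are equivalent.
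\begin{itemize}
\item[(a)] $D$ has a $k$-dimensional sufficient statistic on $\Pi$.
\item[(b)] $D$ has a projection theorem on $\Pi$.
\item[(c)] There are $c>0$ and $\alpha\in\R$ such that $D(P,Q)=cR_\alpha(P,Q)$ for all pairs $(P,Q)$, and $\Pi$ is $\alpha$-exponential of order $k$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(c) implies (a) and (b).} For $\alpha>0$ this is essentially known \cite{CS,KSason,GK17}. Statement (a) was shown after (\ref{eq:threepoint}). For (b), take a local minimizer as the base point $\eta$. By (\ref{eq:criterion}) and invariance of domain, $n_\lambda$ maps neighbourhoods of $\eta$ onto neighbourhoods of $0$ in $\operatorname{span}\{n_\lambda(\theta):\theta\in\Theta\}$. In (\ref{eq:threepoint}) we have $R_\alpha(P_\eta,P_\theta)=O(\|n_\lambda(\theta)\|_\infty^2)$. A local minimum at $\eta$ thus forces the linear functional $S_P$ to vanish on this span, and (\ref{eq:threepoint}) becomes (\ref{eq:pyth}).

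\medskip
Now assume (a) or (b), and fix an unbalanced $\eta$.

\medskip\noindent\emph{The constants in Lemma \ref{lem:single} do not depend on the test function.} The function $D(\cdot,U)$ is not constant on a segment from $U$ to a measure $U_w$. So some test function $w$ has $c\ne0$ in (\ref{eq:single}). Let $\lambda$ and $\mathcal F$ be its exponent and its space. Let $w'$ be any other test function, with constants $c'$ and $\lambda'$.

For $f\in\mathcal F$, define $\theta_s$ by $n_\lambda(\theta_s)=sf$ as before. Suppose that $c'\ne0$, and let $\mathcal F'$ be the space belonging to $w'$. By (\ref{eq:taylor}) and (\ref{eq:ray}), $f=\lim_{s\to0}n_{\lambda'}(\theta_s)/s\in\mathcal F'$. Comparing dimensions gives $\mathcal F'=\mathcal F$. So, whether or not $c'$ vanishes,
\begin{equation}
\label{eq:inF}
c\,n_\lambda(\theta)-c'n_{\lambda'}(\theta)\in\mathcal F\qquad\text{for $\theta$ near $\eta$.}
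\end{equation}

Fix such a $\theta$. By (\ref{eq:ray}), $P_{\theta_s}=(1+v_s)P_\eta$ with $v_s=-sf+O(s^2)$. Apply (\ref{eq:add}) at the base points $\theta_s$ and $\eta$, and then use (A3) and (\ref{eq:single}):
\begin{align*}
D(P_{\theta_s},P_\theta)-D(P_\eta,P_\theta)
&=D\big((1+v_s)P^*,P_\theta\otimes U\big)-D(P^*,P_\theta\otimes U)\\
&=\E_{P^*}[G_\theta v_s]+o(s)\\
&=-s\,\E_\eta\big[f\cdot c\,n_\lambda(\theta)\big]+o(s).
\end{align*}
The last step uses the independence of $x$ and $y$ under $P^*$. The left-hand side does not involve the test function, so the same computation with $w'$ must give the same result. Hence the function in (\ref{eq:inF}) is orthogonal to $\mathcal F$ in $L^2(P_\eta)$, and so it is zero.

Thus $c\,n_\lambda=c'n_{\lambda'}$ near $\eta$. The first-order term of (\ref{eq:taylor}) gives $c'=c$, and then (\ref{eq:second}) gives $\lambda'=\lambda$.

\medskip\noindent\emph{The divergence.} Put $\alpha=\lambda+1$. By (\ref{eq:renyi}), the gradient of $R_\alpha$ at $(P,Q)$ is
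\begin{equation}
\label{eq:gradR}
t\longmapsto\frac1\lambda\Big(\frac{e^{\lambda t}}{\E_P[e^{\lambda\ell}]}-1\Big),
\end{equation}
read as $t-\E_P[\ell]$ when $\lambda=0$. By (\ref{eq:single}), $D$ and $cR_\alpha$ have the same gradient at every pair $(U_w,U)$. So $D(\cdot,U)-cR_\alpha(\cdot,U)$ is constant along $(1-s)U+sU_w$, $0<s\le1$. By (A2) it tends to $0$ as $s\to0$. Hence $D(U_w,U)=cR_\alpha(U_w,U)$ for every test function $w$, and $c>0$.

Given any pair $(P,Q)$, the quantile function of $\ell$ under $Q$ is the almost everywhere limit of a uniformly bounded sequence of test functions. By (A2), $D(P,Q)=cR_\alpha(P,Q)$.

\medskip\noindent\emph{The model.} By (\ref{eq:gradR}), the second identity in (\ref{eq:single}) now holds for every $\theta\in\Theta$. By (\ref{eq:rank}) with $r=k$, the functions $n_\lambda(\theta)$, $\theta\in\Theta$, span at most $k$ dimensions. By (\ref{eq:criterion}), $\Pi$ is $\alpha$-exponential of order $k$.
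\end{proof}

If the reduction is required for the joint law of two independent observations, only maximum likelihood remains.

\begin{corollary}
\label{cor:two}
Let $D$ be regular. The $k$-parameter model $\{P_\theta\otimes P_\theta:\theta\in\Theta\}$ on $\X^2$ has a $k$-dimensional sufficient statistic for $D$ if and only if $D$ is a positive multiple of $I$ and $\Pi$ is an exponential family of order $k$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, such a statistic exists exactly when $D=cR_\alpha$ and the product model is $\alpha$-exponential of order $k$. For $\alpha=1$, this says that $\Pi$ is an exponential family of order $k$.

Suppose it holds for some $\alpha\ne1$, and put $u_\theta:=p_\theta^{1-\alpha}$. The functions $u_\theta\otimes u_\theta$ span at most $k+1$ dimensions. Integrating out one variable, so do the $u_\theta$. By invariance of domain, their positive multiples fill an open subset of a $(k+1)$-dimensional space. The $u_\theta\otimes u_\theta$ then span all symmetric tensors over that space. These have dimension $(k+1)(k+2)/2>k+1$, a contradiction.
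\end{proof}

\begin{remark}
Taking $\mu$ to be a member of the model, the results apply to several familiar families on the real line. For the logistic location family, $p_\theta(x)^{-1/2}$ is proportional to $\cosh((x-\theta)/2)$, which lies in the span of $e^{x/2}$ and $e^{-x/2}$. So this family has a scalar sufficient statistic for $R_{3/2}$. Likewise, the Student location-scale family with $\nu$ degrees of freedom has a two-dimensional one for $R_{1+2/(\nu+1)}$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} needs hypotheses of each of the three kinds that we have made.
\begin{itemize}
\item[(a)] The density power divergence and the relative $\alpha$-entropy have $k$-dimensional sufficient statistics on their own power-law families \cite[Th.~2]{GK17}. They depend on the dominating measure and violate (A1).
\item[(b)] The divergence $D_\infty(P,Q)=\operatorname{ess\,sup}\ell$ satisfies (A1) but is not regular. On a model whose densities are constant on $A$ and on its complement $A^c$, it has the scalar sufficient statistic $\operatorname{ess\,sup}_A\log p-\operatorname{ess\,sup}_{A^c}\log p$.
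\item[(c)] On a fixed finite alphabet, the whole simplex is a model on which $T(P)=P$ is sufficient for every divergence. So the sample space must be rich. A model on a finite alphabet is covered by our results once an ancillary uniform coordinate is adjoined to the observations.
\end{itemize}
\end{remark}

\section{Summary}
\label{sec:summary}

We determined when estimation by a regular divergence can be based on a sufficient statistic. A statistic of any finite dimension forces the gradients of the divergence at test functions to be exponential polynomials, and it forces an analytic model into an exponential or power-law family. A statistic with as many components as the parameter exists exactly when the projection theorem holds. This happens only for a multiple of a R\'enyi divergence on its own $\alpha$-exponential family. The agreement between projection theorems and sufficient statistics that was observed case by case in \cite{GK17} is thus an equivalence for regular divergences, and the R\'enyi examples exhaust it.

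Our arguments use bounded likelihood ratios and the differentiability assumption (A3). We do not know whether Theorem \ref{thm:main} holds under (A1) and (A2) alone.

\appendix

\section{Approximation of an Ancillary Coordinate}
\label{app:osc}

We prove Lemma \ref{lem:osc}. If $F(x,y)$ is bounded, Borel in $x$ and continuous in $y$, then
\begin{equation}
\label{eq:fejer}
\int_0^1F(x,\{nx\})\,dx\ \longrightarrow\ \int_0^1\!\!\int_0^1F(x,y)\,dx\,dy .
\end{equation}
This classical fact is clear when $F(x,y)=1_A(x)g(y)$ with $A$ an interval and $g$ continuous. Linear combinations of such functions are dense for the norm $\int\sup_y|F(x,y)|\,dx$, and this norm bounds both sides of (\ref{eq:fejer}).

Fix $P\in\PP_2$ and $\theta\in\Theta$. Taking $F=p$ shows that the normalizing constant of $P^{[n]}$ tends to $1$. Next take
\begin{equation*}
F(x,y)=p_\theta(x)\,g\Big(\log\frac{p(x,y)}{p_\theta(x)}\Big)
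\end{equation*}
with $g$ continuous. It follows that the law of the log-likelihood ratio of $(P^{[n]},P_\theta)$ under $P_\theta$ converges weakly to that of $(P,P_\theta\otimes U)$ under $P_\theta\otimes U$. These ratios are uniformly bounded, so (A2) gives pointwise convergence.

Now let $(P_j,\theta_j)\to(P,\theta)$ and $n_j\to\infty$. The log-densities of $P_j^{[n_j]}$ and $P^{[n_j]}$ differ uniformly by $o(1)$, and so do those of $P_{\theta_j}$ and $P_\theta$. The limiting law is therefore unchanged, and $D(P_j^{[n_j]},P_{\theta_j})\to D(P,P_\theta\otimes U)$. The limit function is continuous by (A2), so the convergence is uniform on compact sets. \qed

\section{A Functional Equation of Levi-Civita Type}
\label{app:LC}

A continuous function whose translates span a finite-dimensional space is an exponential polynomial; this goes back to Levi-Civita \cite{LeviCivita}. We need a variant in which the function being translated may change with the translation.

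\begin{lemma}
\label{lem:LC}
Let $J$ be a compact interval of length greater than $2\delta$, and let $J^\delta$ be the set of its points at distance more than $\delta$ from the endpoints. Let $V_1,V_2\subset C(J)$ be subspaces of dimension at most $m$. Suppose that for each $\beta$ in a non-degenerate subinterval of $[0,\delta]$ there are $u_\beta\in V_1$ and $v_\beta\in V_2$, with $\beta\mapsto u_\beta$ Borel, such that
\begin{equation*}
u_\beta(t)=v_\beta(t-\beta)\qquad\text{whenever }t,\,t-\beta\in J .
\end{equation*}
Then some $u_\beta$ is an exponential polynomial of order at most $m^2$ on $J^\delta$.
\end{lemma}

\begin{proof}
Choose a subspace $V\subset V_1$ of least dimension $d$ such that $E:=\{\beta:u_\beta\in V\}$ has positive Lebesgue measure. If $d=0$, there is nothing to prove. Otherwise, each proper subspace of $V$ contains $u_\beta$ only for a null set of $\beta$. By Fubini's theorem, the set $E'$ of $(\beta_1,\dots,\beta_d)\in E^d$ for which $u_{\beta_1},\dots,u_{\beta_d}$ is a basis of $V$ has full measure in $E^d$.

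Again by Fubini's theorem, some line with direction $(1,\dots,1)$ meets $E'$ in a set of positive length. So there are a point $(\beta_1,\dots,\beta_d)\in E'$ and non-zero numbers $s_n\to0$ with $(\beta_1+s_n,\dots,\beta_d+s_n)\in E'$. Expand $u:=u_{\beta_1}$ in each of the corresponding bases. For $t\in J^\delta$,
\begin{equation*}
u(t+s_n)=\sum_{i=1}^dc_{i,n}\,u_{\beta_i+s_n}(t+s_n)=\sum_{i=1}^dc_{i,n}\,v_{\beta_i+s_n}(t-\beta_i).
\end{equation*}
Hence all the translates $u(\cdot+s_n)$ lie in the space $W$ of functions on $J^\delta$ spanned by $v(\cdot-\beta_i)$, with $v\in V_2$ and $1\le i\le d$. This space has dimension at most $m^2$.

Let $K\subset J^\delta$ be a compact interval. Let $\rho$ be a smooth mollifier with support so small that $W_\rho:=\{(g*\rho)|_K:g\in W\}$ is defined, and put $\tilde u:=u*\rho$. Suppose that a signed measure $\kappa$ on $K$ annihilates $W_\rho$. The smooth function $s\mapsto\int\tilde u(t+s)\,\kappa(dt)$ vanishes at every $s_n$, so all its derivatives vanish at $0$. Thus $\kappa$ annihilates every derivative of $\tilde u$.

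It follows that $\tilde u,\tilde u',\dots,\tilde u^{(m^2)}$, restricted to $K$, lie in $W_\rho$. They are therefore linearly dependent, and $\tilde u$ is an exponential polynomial of order at most $m^2$ on $K$. Letting $\rho$ shrink to a point mass and $K$ increase to $J^\delta$ gives the same conclusion for $u$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Amari} S.~Amari. $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes. \emph{IEEE Trans. Inform. Theory} 55 (2009), 4925--4931.

\bibitem{BNP} O.~Barndorff-Nielsen and K.~Pedersen. Sufficient data reduction and exponential families. \emph{Math. Scand.} 22 (1968), 197--202.

\bibitem{BHHJ} A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85 (1998), 549--559.

\bibitem{Bec} J.~Bec, T.~Le~Corre and A.~Garivier. On minimum divergence for distribution reconstruction. arXiv:2610.21872, 2026.

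\bibitem{Beran} R.~Beran. Minimum Hellinger distance estimates for parametric models. \emph{Ann. Statist.} 5 (1977), 445--463.

\bibitem{Csiszar} I.~Csisz\'ar. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \emph{Ann. Statist.} 19 (1991), 2032--2066.

\bibitem{CS} I.~Csisz\'ar and P.~C. Shields. \emph{Information Theory and Statistics: A Tutorial}. Now Publishers, 2004.

\bibitem{Darmois} G.~Darmois. Sur les lois de probabilit\'e \`a estimation exhaustive. \emph{C. R. Acad. Sci. Paris} 200 (1935), 1265--1266.

\bibitem{DHM} R.~A. DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63 (1989), 469--478.

\bibitem{vEH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60 (2014), 3797--3820.

\bibitem{GK17} A.~Gayen and M.~A. Kumar. Projection theorems of divergences and likelihood maximization methods. arXiv:1705.09898, 2017.

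\bibitem{GK23} A.~Gayen and M.~A. Kumar. Generalized Fisher--Darmois--Koopman--Pitman theorem and Rao--Blackwell type estimators for power-law distributions. \emph{IEEE Trans. Inform. Theory} 69 (2023). arXiv:2205.00530.

\bibitem{Jiao} J.~Jiao, T.~A. Courtade, A.~No, K.~Venkat and T.~Weissman. Information measures: the curious case of the binary alphabet. \emph{IEEE Trans. Inform. Theory} 60 (2014), 7616--7626.

\bibitem{JHHB} M.~C. Jones, N.~L. Hjort, I.~R. Harris and A.~Basu. A comparison of related density-based minimum divergence estimators. \emph{Biometrika} 88 (2001), 865--873.

\bibitem{Koopman} B.~O. Koopman. On distributions admitting a sufficient statistic. \emph{Trans. Amer. Math. Soc.} 39 (1936), 399--409.

\bibitem{KSason} M.~A. Kumar and I.~Sason. Projection theorems for the R\'enyi divergence on $\alpha$-convex sets. \emph{IEEE Trans. Inform. Theory} 62 (2016), 4924--4935.

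\bibitem{KSund} M.~A. Kumar and R.~Sundaresan. Minimization problems based on relative $\alpha$-entropy II: Reverse projection. \emph{IEEE Trans. Inform. Theory} 61 (2015), 5081--5095.

\bibitem{LeviCivita} T.~Levi-Civita. Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum_1^nX_i(x)Y_i(y)$. \emph{Atti Accad. Naz. Lincei Rend.} (5) 22 (1913), 181--183.

\bibitem{Lindsay} B.~G. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} 22 (1994), 1081--1114.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89 (2021), 475--506.

\bibitem{Pitman} E.~J.~G. Pitman. Sufficient statistics and intrinsic accuracy. \emph{Proc. Cambridge Philos. Soc.} 32 (1936), 567--579.

\bibitem{Renyi} A.~R\'enyi. On measures of entropy and information. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, Vol.~1, 547--561, 1961.

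\bibitem{Wong} T.-K.~L. Wong. Logarithmic divergences from optimal transport and R\'enyi geometry. \emph{Inf. Geom.} 1 (2018), 39--78.

\end{thebibliography}

\end{document}
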